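\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ih}{\widehat{i}}

\title{\Large\textbf{Sharp asymptotics for statistical search for one excellent element in two or more rounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the statistical version of Katona's search problem. Each of $n$ elements is independently excellent with probability $\lambda/n$, and a deterministic procedure must use noiseless subset tests to find one excellent element with probability at least $\gamma=1-\alpha$. For fixed $\lambda>0$ and $e^{-\lambda}<\alpha<1$, Nagananda and Kim proved that the optimal expected number of tests in two rounds is $\Theta(\log n)$. Under the same assumptions, we show that it is $\gamma\log_2 n+\Theta(\log\log n)$. If in addition $\gamma<\mu e^{-\mu}$, where $\mu=\min\{1,\lambda\}$, we determine it up to an additive constant: it is
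\[
\gamma\log_2 n+\alpha\log_2\log_2 n+\tfrac12\log_2\log_2\log_2 n+\OO(1).
\]
The threshold is sharp, since for $\gamma>\mu e^{-\mu}$ the second term is larger by a constant factor. The results extend to every number $r\ge2$ of rounds, with the $r$-fold iterated logarithm in place of $\log_2\log_2 n$. In particular, $\log^* n-\OO(1)$ rounds are necessary and sufficient to come within a constant of the fully sequential optimum.
\end{abstract}

\section{Introduction}\label{sec:intro}
Searching for a single ``excellent'' element by subset queries is a classical task of combinatorial search. A query asks whether a chosen subset contains an excellent element. Queries are submitted in rounds, and the answers arrive only when a round is complete. \cite{Katona2011} showed that, in the worst case, two rounds require on the order of $\sqrt n$ queries. \cite{Gerbner2016} proved that the answer for a fixed number $r$ of rounds is $rn^{1/r}+\OO(1)$. The case of a known number of excellent elements was treated by \cite{Ahlswede2012}. Adaptive and nonadaptive algorithms that find a prescribed number of excellent elements, with and without randomization, were studied by \cite{Bshouty2023}; see also \cite{Bshouty2026}.

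A statistical version was introduced by \cite{NK2026}. In it, each element is excellent with probability $\lambda/n$, the search must succeed with probability $\gamma=1-\alpha$, and the cost is the expected number of tests. Their main theorem states that the optimal two-round cost is $\Theta(\log n)$ when $0<\gamma<1-e^{-\lambda}$. They asked whether the ratio of the cost to $\log n$ converges, what the limit is, and how the cost depends on the number of rounds.

In this paper, we answer these questions throughout the same parameter range. The leading term is $\gamma\log_2 n$ for every $r\ge2$. The number of rounds affects only the second term, which for deterministic procedures has the order of the $r$-fold iterated logarithm of $n$. Below an explicit threshold on $\gamma$, we determine every unbounded term of the cost. Above the threshold, we prove that the coefficient of the second term jumps, but we do not determine its value.

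\subsection{Problem formulation}\label{subsec:formulation}
Fix $\lambda>0$ and put $p=\lambda/n$. The set $E\subseteq[n]$ of excellent elements contains each element independently with probability $p$, and $K=|E|$. A test of $A\subseteq[n]$ returns $\one\{A\cap E\ne\varnothing\}$.

In round $j$, an $r$-round procedure applies a finite list of $t_j\ge0$ tests and observes their outcomes $Y_j\in\{0,1\}^{t_j}$. The list, including its length, is a function of the history $Y_{\le j-1}=(Y_1,\dots,Y_{j-1})$. As in \cite{NK2026}, procedures are deterministic, so the first round has a fixed length $m=t_1$. After round $r$, the procedure outputs an element $\ih$ or declares failure. Stopping early amounts to using empty rounds. We write $T=t_1+\dots+t_r$ for the number of tests and $S=\{\ih\in E\}$ for the success event. A procedure is admissible if $\PP(S)\ge\gamma=1-\alpha$, and
\[
M_n^{(r)}(\lambda,\alpha)=\inf\{\EE[T]:\text{the procedure is admissible and has $r$ rounds}\}.
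\]

Expected cost under an independent prior has also been studied in classical group testing, where all of $E$ must be recovered. See \cite{Mezard2007} for two stages and \cite{Emad2014} for Poisson priors. Our problem allows a procedure to abandon the search on an event of probability about $\alpha$. This saves the cost of the later rounds, but never that of the first.

Several ingredients of our proofs are known. Restricting attention to a subpopulation, and checking nonadaptively whether it holds exactly one positive item, is a standard device; it is used, for example, by \cite{Bshouty2023}. The splitting of coordinates in our lower bound comes from the work of \cite{Kleitman1966} on union-free families. Lemma~\ref{lem:chain} is a routine supersaturation form of Sperner's theorem, proved with the random chains of \cite{Lubell1966}; see \cite{Noel2016} for this method. Iterated logarithms are also familiar from other problems with few rounds, as in \cite{Agarwal2017} and \cite{Peng2026}. The main new step is an inequality, Lemma~\ref{lem:collision}, which bounds from below the tests that any procedure wastes on undetected pairs of excellent elements.

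Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:numerical} evaluates its constants, and Section~\ref{sec:conclusion} lists the questions that remain.

\section{Multi-round search in a statistical setting}\label{sec:main}
From now on, logarithms have base $2$. No procedure succeeds when $K=0$, and $\PP(K=0)\to e^{-\lambda}$. We therefore work in the range $0<\gamma<1-e^{-\lambda}$. All constants, including those implied by $\OO$ and $\Theta$, may depend on $\lambda$ and $\alpha$, but never on $n$, $r$ or the procedure. We assume that $n$ is large, and in particular that $p\le1/2$. For binary words, $|y|$ is the weight, $y\vee y'$ is the coordinatewise maximum, and $y\le y'$ is the coordinatewise order.

Define the iterated logarithms by
\[
\ell_0=n,\qquad \ell_{j+1}=\max\{1,\log\ell_j\},\qquad \log^*n=\min\{j:\ell_j=1\}.
\]
For each integer $g\ge1$, put
\[
\nu_g=\min\{1,\lambda/g\},\qquad \gamma_g=1-\left(1-\nu_ge^{-\nu_g}\right)^g.
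\]
Then $\gamma_1=\max_{0\le\nu\le\lambda}\nu e^{-\nu}$, and $\gamma_g\to1-e^{-\lambda}$ as $g\to\infty$.

\subsection{Main result}\label{subsec:result}
\begin{theorem}\label{thm:main}
Fix $\lambda>0$ and $\alpha\in(e^{-\lambda},1)$. Let $\gamma=1-\alpha$, and let $g$ be the least positive integer with $\gamma_g>\gamma$. There are constants $C$ and $n_0$, depending only on $\lambda$ and $\alpha$, such that the following hold for all $n\ge n_0$ and all $r\ge2$.
\begin{enumerate}[(a)]
\item We have
\begin{equation}\label{eq:main}
\alpha\ell_r+\tfrac12\log\ell_r-C\;\le\;M_n^{(r)}(\lambda,\alpha)-\gamma\log n\;\le\;(g-\gamma)\ell_r+\tfrac g2\log\ell_r+C.
\end{equation}
In particular, $M_n^{(2)}(\lambda,\alpha)=\gamma\log n+\Theta(\log\log n)$.
\item If $\gamma<\gamma_1$, then
\[
\left|M_n^{(r)}(\lambda,\alpha)-\gamma\log n-\alpha\ell_r-\tfrac12\log\ell_r\right|\le C.
\]
\item If $\gamma>\gamma_1$, then $M_n^{(r)}(\lambda,\alpha)\ge\gamma\log n+1.01\,\alpha\ell_r-C$.
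\end{enumerate}
\end{theorem}

Part (b) is the case $g=1$ of part (a). The two bounds in (a) are proved in Sections~\ref{subsec:upper} and~\ref{subsec:lower}, and part (c) is proved in Section~\ref{subsec:threshold}.

We first explain informally where the three terms come from when $r=2$. The second round can read the binary address of an excellent element that is alone in a known cell. This takes about $\log n$ tests, and it needs to be done only with probability about $\gamma$. A second excellent element in the cell spoils the round, so cells should have size about $n/\log n$. Naming such a cell takes $\log\log n$ first-round tests. These tests shorten the address if the search continues, and they are lost with probability $\alpha$. Finally, the first round must recognize when several cells are occupied. A constant-weight code does this with $\frac12\log\log\log n$ further tests.

\subsection{An $r$-round construction attaining the upper bound}\label{subsec:upper}
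Write $\ell=\ell_r$. We may assume that $\ell\ge\ell_*$ for a large constant $\ell_*$. Otherwise, take the largest $r'$ with $\ell_{r'}\ge\ell_*$. For large $n$ we have $2\le r'<r$ and $\ell_{r'}<2^{\ell_*}$, so the $r'$-round construction already costs $\gamma\log n+\OO(1)$. Under this assumption,
\begin{equation}\label{eq:tower}
\ell_j=2^{\ell_{j+1}}\ge2\ell_{j+1}\qquad(0\le j<r).
\end{equation}
We first build a procedure $\Pi$ that succeeds at least as often as required, and then prune it.

\paragraph{The procedure.}
Put $b=\lceil\log n-\ell\rceil$ and $N=\lfloor\nu_g/(p2^b)\rfloor$. Then
\[
\lambda2^{-\ell}\le p2^b\le2\lambda2^{-\ell},\qquad N\le2^\ell,\qquad gN2^b\le n.
\]
Divide the first $gN2^b$ elements into intervals of length $2^b$, called cells, and group the cells into $g$ blocks of $N$ cells each. Let $m_0$ be the least integer with $\binom{m_0}{\lfloor m_0/2\rfloor}\ge2^\ell$. By Stirling's formula, $m_0=\ell+\frac12\log\ell+\OO(1)$.

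In each block, give the cells distinct words of length $m_0$ and weight $\lfloor m_0/2\rfloor$. For each block and each coordinate, the first round tests the union of the cells of that block whose word has a $1$ in that coordinate. The outcome in a block has weight $\lfloor m_0/2\rfloor$ if and only if exactly one of its cells meets $E$, and in that case it is the word of that cell. Let $I_1$ be this cell in the first such block. If there is no such block, stop.

The later rounds, when performed, have lengths
\[
b_j=\lceil64\,\ell_{r+1-j}\rceil\quad(2\le j\le r-1),\qquad b_r=b-\sum_{j=2}^{r-1}b_j.
\]
By \eqref{eq:tower} the sum is $\OO(\ell_2)$, so $b_r>0$. Moreover,
\begin{equation}\label{eq:lengths}
b_{j+1}\le65\,\ell_{r-j}\quad(1\le j\le r-1),\qquad 2^{-b_j}\le e^{-b_j/32}\le\ell_{r-j}^{-2}\quad(2\le j\le r-1).
\end{equation}
Cut the $b$-bit address of each element within its cell, from the left, into pieces numbered $2,\dots,r$, of lengths $b_2,\dots,b_r$. In round $j\ge2$, for each position of piece $j$, test the elements of $I_{j-1}$ that have a $1$ there. Let $I_j$ consist of the elements of $I_{j-1}$ whose piece $j$ equals $Y_j$. This set is an interval. If $j<r$, stop unless $0<|Y_j|\le5b_j/8$. After round $r$, output the only element of $I_r$.

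\paragraph{Failure probabilities.}
Let $V_1$ be the event that some cell contains two excellent elements. For $2\le j\le r-1$, define two further events:
\begin{itemize}
\item $U_j$: some excellent element in a cell has piece $j$ of weight $0$ or more than $5b_j/8$;
\item $V_j$: some cell contains two distinct excellent elements whose pieces $y,y'$ numbered $j$ satisfy $|y\vee y'|\le5b_j/8$.
\end{itemize}
A uniform word of length $b_j$ has weight $\mathrm{Binomial}(b_j,1/2)$. The maximum of two independent uniform words has weight $\mathrm{Binomial}(b_j,3/4)$. Union bounds over elements and pairs, Hoeffding's inequality and \eqref{eq:lengths} give
\[
\PP(V_1)\le2\lambda^22^{-\ell},\qquad \PP(U_j)\le2\lambda\,\ell_{r-j}^{-2},\qquad \PP(V_j)\le\lambda^2\ell_{r-j}^{-2}.
\]

Suppose that $\Pi$ reaches round $j+1$ and that $V_j$ does not occur. We claim that $|E\cap I_j|=1$. This is clear for $j=1$. For $j\ge2$, the condition $|Y_j|>0$ shows that $I_{j-1}$ contains an excellent element. The condition $|Y_j|\le5b_j/8$ shows that it contains no other. That element therefore lies in $I_j$, which proves the claim. If, in addition, none of $U_{j+1},\dots,U_{r-1}$ occurs, then $\Pi$ succeeds.

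Let $f_j$ be the probability that $\Pi$ reaches round $j+1$ and does not succeed. We have shown that $f_j\le\PP(V_j)+\sum_{i=j+1}^{r-1}\PP(U_i)$. Let $w_j=2^{b_{j+1}+\dots+b_r}$ be the length of $I_j$. Then $pw_1\le2\lambda2^{-\ell}$, and $pw_j\le\lambda2^{-b_j}$ for $j\ge2$. By \eqref{eq:tower} and \eqref{eq:lengths},
\begin{equation}\label{eq:failure}
f_1+pw_1=\OO(\ell_{r-1}^{-1}),\qquad f_j+pw_j=\OO(\ell_{r-j}^{-2})\quad(2\le j\le r-1).
\end{equation}
The procedure reaches round $2$ whenever some block contains exactly one excellent element. Since $pN2^b=\nu_g-\OO(2^{-\ell})$, this has probability at least $\gamma_g-\OO(2^{-\ell})$. Subtracting $f_1$ shows that $\Pi$ succeeds with probability at least $\gamma$ if $\ell_*$ is large enough.

\paragraph{Pruning.}
Let $n'$ be the least integer such that $\PP(S,\ \ih\le n')\ge\gamma$ under $\Pi$. Modify $\Pi$ so that it also stops as soon as $I_j\cap[n']=\varnothing$. Every success with $\ih\le n'$ is retained, so the pruned procedure is admissible.

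If the pruned procedure reaches round $j+1$, then $\Pi$ reaches that round too. In that case $\Pi$ either fails or succeeds with $\ih\le n'+w_j-1$. By the minimality of $n'$, the pruned procedure thus reaches round $j+1$ with probability at most $f_j+\gamma+pw_j$. Using \eqref{eq:tower}--\eqref{eq:failure}, we obtain
\[
\EE[T]\le gm_0+\gamma b+\sum_{j=1}^{r-1}b_{j+1}(f_j+pw_j)
=\gamma\log n+(g-\gamma)\ell+\tfrac g2\log\ell+\OO(1).
\]
This is the upper bound in \eqref{eq:main}.

\subsection{No admissible procedure can avoid the lower-order terms}\label{subsec:lower}
Fix an $r$-round procedure, and put $s=\PP(S)$. For a random variable $Z$ defined on $S$, write $\EE_S[Z]=\EE[Z\one_S]$. For $F\subseteq[n]$, let $Y_j(F)$ and $\ih(F)$ denote the outcomes and the output when $E=F$, and let $\pi(F)=\PP(E=F)$. With $\theta=p/(1-p)$, we have
\[
\pi(F\cup\{x\})=\theta\pi(F)\quad(x\notin F),\qquad \lambda\le n\theta\le2\lambda.
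\]

\paragraph{Step 1: an identity for the cost.}
We measure the progress of the search while holding fixed all excellent elements except the one that is found. For $F\subseteq[n]$ and a history $h$ of $j$ rounds, put $v=(F,h)$ and
\[
D_v=\{x\in[n]\setminus F:\ \ih(F\cup\{x\})=x,\ Y_{\le j}(F\cup\{x\})=h\}.
\]
Call $v$ a node of level $j$ if $D_v\ne\varnothing$. On $S$, the current node of level $j$ is $(E\setminus\{\ih\},Y_{\le j})$. For every node $v=(F,h)$,
\begin{equation}\label{eq:node}
\PP(S,\ v\text{ is current})=\theta\pi(F)|D_v|,
\end{equation}
and conditionally on this event $\ih$ is uniform on $D_v$.

On $S$, let $u_j=\log(n/|D_v|)\ge0$, where $v$ is the current node of level $j$. A complete history determines the output, so $u_r=\log n$. Each $F$ has at most $2^m$ nodes of level $1$. Hence \eqref{eq:node} gives
\begin{equation}\label{eq:first}
\EE_S[2^{u_1-m}]\le2\lambda.
\end{equation}

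Let $v=(F,h)$ have level $j-1$, where $2\le j\le r$, and suppose that $t$ tests follow the history $h$. Their outcome on $F\cup\{x\}$ partitions $D_v$ into at most $2^t$ sets of the form $D_{v'}$, with $v'$ of level $j$. Conditionally on $v$ being current, the mean of $2^{u_j-u_{j-1}}$ is the number of parts. Therefore
\begin{equation}\label{eq:increment}
\EE_S[2^{u_j-u_{j-1}-t_j}]\le1.
\end{equation}
Under the same conditioning, the mean of $u_j-u_{j-1}$ is the entropy of $Y_j$. Let $\delta_v\ge0$ be $t$ minus this entropy. Put
\[
\Delta_j=\EE_S[t_j-u_j+u_{j-1}]=\sum_{v\text{ of level }j-1}\theta\pi(F)|D_v|\delta_v,
\qquad
W=1+\EE[(T-m)\one_{S^c}]+\sum_{j=2}^r\Delta_j.
\]
All terms of $W$ are nonnegative, and $W-1$ measures the tests wasted after the first round. Telescoping gives
\begin{equation}\label{eq:identity}
\EE[T]=m+s\log n-\EE_S[u_1]+W-1.
\end{equation}
Since $x\le2^x$, inequality \eqref{eq:first} implies $\EE_S[u_1]\le sm+2\lambda$. Hence
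\begin{equation}\label{eq:basic}
\EE[T]\ge s\log n+(1-s)m+W-1-2\lambda\ge s\log n-2\lambda.
\end{equation}
Together with Section~\ref{subsec:upper}, this already identifies the leading term.

\paragraph{Step 2: undetected pairs waste tests.}
For $y\in\{0,1\}^t$, define the imbalance $\phi(y)=(2|y|-t)^2/(4t)$, with $\phi=0$ when $t=0$. Note that $0\le\phi(y)\le t$. We write $H$ for entropy in bits.

\begin{lemma}\label{lem:words}
Let $A,B$ be finite sets, let $\varnothing\ne D\subseteq A\cap B$, and let $y:A\cup B\to\{0,1\}^t$. Let $X$ be uniform on $D$, and put $\delta=t-H(y(X))$. Then:
\begin{enumerate}[(i)]
\item $\EE[\phi(y(X))]\le\delta+1/2$;
\item if $\delta\le t/400$, then
\[
\sum_{x\in A}\sum_{x'\in B}\phi(y(x)\vee y(x'))\ge\frac{t}{800}\,|D|\min\{|A|,|B|\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $t\ge1$. Let $\xi$ be a sum of $t$ independent uniform signs, and let $Z$ be an independent standard normal variable. Then
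\[
2^{-t}\sum_{z\in\{0,1\}^t}2^{\phi(z)}\le\EE\,e^{\xi^2/(4t)}=\EE\,e^{Z\xi/\sqrt{2t}}\le\EE\,e^{Z^2/4}=\sqrt2.
\]
By Jensen's inequality, $\EE[\phi(y(X))]+H(y(X))\le\log\sum_z2^{\phi(z)}\le t+1/2$. This proves (i).

For (ii), let $q_i$ be the mean of coordinate $i$ of $y(X)$. A Bernoulli variable with mean $q$ has entropy at most $1-(q-1/2)^2$. Subadditivity of entropy gives $\sum_i(q_i-1/2)^2\le t/400$, and so $\sum_i|q_i-1/2|\le t/20$. Every word $z$ with $|z|\ge t/5$ therefore satisfies
\[
\EE|z\vee y(X)|\ge|z|+\frac{t-|z|}2-\frac t{20}\ge0.55\,t.
\]
By convexity, $\EE[\phi(z\vee y(X))]\ge t/400$.

If at least half of the elements of $A$ have words of weight at least $t/5$, then pairing them with $D\subseteq B$ contributes at least $t|A||D|/800$. The same argument applies with $A$ and $B$ exchanged. In the remaining case, at least $|A||B|/4$ pairs satisfy $|y(x)\vee y(x')|\le2t/5$, and each of them contributes at least $t/100$. All three cases give (ii).
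\end{proof}

Apply part (i) at each node of level $j-1$, and use $\phi(Y_j)\le T-m$ on $S^c$. This gives
\begin{equation}\label{eq:imbalance}
\EE[\phi(Y_j)]\le W\qquad(2\le j\le r).
\end{equation}

\begin{lemma}\label{lem:collision}
Let $1\le j\le r-1$. For each node $v=(F,h)$ of level $j$, choose sets $A_v,B_v\subseteq[n]\setminus F$, both containing $D_v$, such that
\begin{equation}\label{eq:closure}
Y_{\le j}(F\cup\{x,x'\})=h\qquad\text{for all }x\in A_v,\ x'\in B_v.
\end{equation}
Put $a_v=\min\{|A_v|,|B_v|\}/n$, and let $a$ be its value at the current node. Then, for every $k\ge1$,
\[
\EE_S\bigl[t_{j+1}\,a\,\one\{K\le k\}\bigr]=\OO(k^2W).
\]
\end{lemma}

\begin{proof}
Fix $v=(F,h)$. Let $y(x)\in\{0,1\}^t$ be the result of applying to $F\cup\{x\}$ the $t$ tests that follow the history $h$. By \eqref{eq:closure}, $Y_{j+1}(F\cup\{x,x'\})=y(x)\vee y(x')$ for $x\in A_v$ and $x'\in B_v$. We claim that
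\[
t|D_v|a_v\le400|D_v|\delta_v+\frac{800}n\sum_{x\in A_v}\sum_{x'\in B_v}\phi\bigl(Y_{j+1}(F\cup\{x,x'\})\bigr).
\]
If $\delta_v>t/400$, this holds because $a_v\le1$. Otherwise it follows from Lemma~\ref{lem:words}(ii).

Multiply by $\theta\pi(F)$ and sum over the nodes with $|F|+1\le k$. By \eqref{eq:node}, the left side becomes the expectation in the statement. The first term on the right sums to at most $400\Delta_{j+1}\le400W$.

For the second term, put $F'=F\cup\{x,x'\}$. The weight $\theta\pi(F)/n$ equals $\pi(F')/(n\theta)$ if $x\ne x'$, and $\pi(F')/n$ if $x=x'$. In both cases it is at most $\pi(F')/\lambda$. The triple $(F',x,x')$ determines $F$, and by \eqref{eq:closure} it determines $h$. Since $|F'|\le k+1$, each $F'$ occurs at most $(k+1)^2$ times. The second term thus sums to at most $800(k+1)^2\lambda^{-1}\EE[\phi(Y_{j+1})]$. Now apply \eqref{eq:imbalance}.
\end{proof}

We use two choices of the sets. The first is $A_v=B_v=D_v$. If two excellent sets produce the same history, then so does their union, by induction on the rounds. Hence \eqref{eq:closure} holds, and
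\begin{equation}\label{eq:twin}
\EE_S\bigl[t_{j+1}2^{-u_j}\one\{K\le k\}\bigr]=\OO(k^2W)\qquad(1\le j\le r-1).
\end{equation}

The second choice is for $j=1$. Split $[m]$ into parts $J_1,J_2$ whose sizes differ by at most one. For a node $v=(F,z)$ of level $1$, put
\begin{equation}\label{eq:split}
A_v=\bigcup_{z'\le z,\ z'|_{J_2}=z|_{J_2}}D_{(F,z')},\qquad
B_v=\bigcup_{z''\le z,\ z''|_{J_1}=z|_{J_1}}D_{(F,z'')}.
\end{equation}
Any such words satisfy $z'\vee z''=z$, so \eqref{eq:closure} holds. From now on, $A_v$, $B_v$, $a_v$ and $a$ refer to this choice. Note that $a\ge2^{-u_1}$.

\paragraph{Step 3: the second round is long.}
Let the procedure be admissible, and write $\ell=\ell_r$. If $\ell$ is bounded, the lower bounds in (a) and (c) follow from \eqref{eq:basic}. We may therefore assume that $\ell$ exceeds any prescribed constant, so that \eqref{eq:tower} holds. We may also assume that $\EE[T]\le\gamma\log n+2\ell$, since otherwise both lower bounds hold.

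We have $s\ge\gamma$ and $1-s\ge\PP(K=0)\ge e^{-2\lambda}$. So \eqref{eq:basic} gives $m=\OO(\ell)$ and $W=\OO(\ell)$. In particular $m\le\log n$, and \eqref{eq:basic} yields
\begin{equation}\label{eq:alpham}
\EE[T]\ge\gamma\log n+\alpha m-2\lambda.
\end{equation}

\begin{lemma}\label{lem:good}
Under these assumptions, there is an event $G\subseteq S$ with $\PP(S\setminus G)=\OO(1/\ell)$ on which
\begin{equation}\label{eq:good}
t_2\ge2^{\ell-2}\qquad\text{and}\qquad 2^{-m}/\ell\le2^{-u_1}\le a\le\ell^42^{-\ell}.
\end{equation}
In particular, $m\ge\ell-5\log\ell$.
\end{lemma}

\begin{proof}
Let $G_0$ be the part of $S$ on which $K\le\ell$, $u_1\le m+\log\ell$, and
\begin{align*}
u_j-u_{j-1}&\le t_j+\ell+j&&(2\le j\le r),\\
t_{j+1}&\le\ell^4j^22^{u_j}&&(2\le j\le r-1).
\end{align*}
Apply Markov's inequality to $K$, to \eqref{eq:first}, to \eqref{eq:increment}, and to \eqref{eq:twin} with $k=\ell$. This gives
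\[
\PP(S\setminus G_0)\le\frac\lambda\ell+\frac{2\lambda}\ell+\sum_{j\ge2}2^{-\ell-j}+\sum_{j\ge2}\frac{\OO(\ell^2W)}{\ell^4j^2}=\OO(1/\ell).
\]

On $G_0$, we have $u_{j+1}\le\ell^5j^22^{u_j}$ for $2\le j\le r-1$. We show by downward induction that $u_j\ge\ell_{r+1-j}/2$ for $2\le j\le r$. The case $j=r$ holds because $u_r=\ell_1$. If the claim holds for $j+1$, then
\[
u_j\ge\ell_{r+1-j}-1-5\log\ell-2\log j\ge\ell_{r+1-j}/2.
\]
The last inequality uses $\ell_{r+1-j}\ge2^{j-1}\ell$ and the fact that $\ell$ is large. Thus $u_2\ge2^{\ell-1}$ on $G_0$. Since $u_1=\OO(\ell)$ there, we get $t_2\ge u_2-u_1-\ell-2\ge2^{\ell-2}$.

Lemma~\ref{lem:collision}, with the sets \eqref{eq:split} and $k=\ell$, now gives $\EE[a\one_{G_0}]=\OO(\ell^32^{-\ell})$. By Markov's inequality, $G=G_0\cap\{a\le\ell^42^{-\ell}\}$ has the required properties. It is nonempty because $s\ge\gamma$, so \eqref{eq:good} implies the bound on $m$.
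\end{proof}

\paragraph{Step 4: few first-round outcomes are useful.}
Lemma~\ref{lem:good} and \eqref{eq:alpham} give the second term of the lower bound. The third term needs a counting lemma.

\begin{lemma}\label{lem:chain}
For every integer $k\ge1$, there is a constant $C_k$ with the following property. Suppose that $d\ge1$, that $\mathcal F\subseteq\{0,1\}^d$, and that each $z\in\mathcal F$ has at most $d^k$ members $z'\in\mathcal F$ with $z'\le z$. Then $|\mathcal F|\le C_k2^d/\sqrt d$.
\end{lemma}

\begin{proof}
We may assume that $d$ is large in terms of $k$. At most $2^de^{-d/8}$ words have weight below $d/4$. Discard them, and call the remaining family $\mathcal F'$. Let $X$ be the number of members of $\mathcal F'$ on a uniformly random maximal chain. Let $X'$ count those among them that lie at least $k+1$ levels above another member of $\mathcal F'$ on the chain. Then $X\le k+1+X'$.

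Let $z'\le z$ be members of $\mathcal F'$ with $|z|-|z'|\ge k+1$. Given that the chain contains $z$, it contains $z'$ with probability
\[
\binom{|z|}{|z'|}^{-1}\le\binom{\lceil d/4\rceil}{k+1}^{-1}\le\frac1{2d^k}.
\]
A union bound over $z'$ gives $\EE[X']\le\EE[X]/2$, so $\EE[X]\le2(k+1)$. On the other hand, $\EE[X]\ge|\mathcal F'|/\binom d{\lfloor d/2\rfloor}$.
\end{proof}

If $m>\ell+\alpha^{-1}\log\ell$, then \eqref{eq:alpham} proves the lower bound in \eqref{eq:main}. For the rest of this subsection, assume that $m\le\ell+\alpha^{-1}\log\ell$.

For $F\subseteq[n]$, let $\mathcal Z_F$ be the set of $z\in\{0,1\}^m$ such that $v=(F,z)$ satisfies
\[
|D_v|\ge n2^{-m}/\ell\qquad\text{and}\qquad a_v\le\ell^42^{-\ell}.
\]
Consider the members of $\mathcal Z_F$ that have $|A_v|\le n\ell^42^{-\ell}$ and a given restriction to $J_2$. They form a family in $\{0,1\}^{J_1}$. The sets $D_{(F,z')}$ are disjoint. By \eqref{eq:split}, each member of the family therefore lies above at most $\ell^52^{m-\ell}\le\ell^{5+1/\alpha}$ members, counting itself. Since $|J_1|\ge\ell/3$, Lemma~\ref{lem:chain} applies with $k=\lceil6+1/\alpha\rceil$. Sum over the restrictions to $J_2$, and treat the members with $|B_v|\le n\ell^42^{-\ell}$ symmetrically. We obtain, uniformly in $F$,
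\[
|\mathcal Z_F|=\OO(2^\kappa),\qquad\text{where }\kappa=m-\tfrac12\log m.
\]
On $G$, the current node $(F,z)$ of level $1$ has $z\in\mathcal Z_F$. So \eqref{eq:node} gives the following sharpening of \eqref{eq:first}:
\begin{equation}\label{eq:sharp}
\EE[2^{u_1-\kappa}\one_G]\le n\theta\,2^{-\kappa}\max_F|\mathcal Z_F|=\OO(1).
\end{equation}

We draw two conclusions. First, using $x\le2^x$ and \eqref{eq:first},
\[
\EE_S[u_1-\kappa]\le\EE[2^{u_1-\kappa}\one_G]+\EE_S[2^{u_1-m}]+\tfrac12\PP(S\setminus G)\log m=\OO(1).
\]
Second, by \eqref{eq:sharp} and Markov's inequality, there is a constant $k_0\ge1$ such that the event $G\cap\{K\le k_0,\ u_1\le\kappa+k_0\}$ has probability at least $\gamma/2$. On this event, $t_22^{-u_1}\ge2^{\ell-\kappa-k_0-2}$. Hence \eqref{eq:twin}, with $j=1$ and $k=k_0$, gives $W\ge c\,2^{\ell-\kappa}$ for a constant $c>0$.

Insert both conclusions into \eqref{eq:identity}, and use $s\ge\gamma$ and $\kappa\le\log n$. This gives
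\begin{align*}
\EE[T]&\ge m+\gamma(\log n-\kappa)+c\,2^{\ell-\kappa}-\OO(1)\\
&=\gamma\log n+\alpha\ell+\tfrac12\log m+\bigl(c\,2^{\ell-\kappa}-\alpha(\ell-\kappa)\bigr)-\OO(1).
\end{align*}
The function $x\mapsto c2^x-\alpha x$ is bounded below on the real line, and $\log m\ge\log\ell-1$. This proves the lower bound in \eqref{eq:main}, and with it parts (a) and (b) of Theorem~\ref{thm:main}.

\subsection{The second term jumps at $\gamma_1$}\label{subsec:threshold}
Let $\gamma>\gamma_1$, and keep the assumptions of Step 3. By \eqref{eq:alpham}, it suffices to show that $m>1.01\,\ell$. Suppose that $m\le1.01\,\ell$. We will find a fixed set $R$ such that nearly every success has $|E\cap R|=1$.

Lemma~\ref{lem:good} gives $m\ge\ell/2$. Since $0.99m\le0.9999\,\ell$, it also gives $2^{-u_1}\le2^{-0.99m}$ on $G$. Let $w(x)=Y_1(\{x\})$ be the first-round word of $x$. For fixed $F$, the outcome $Y_1(F\cup\{x\})$ is determined by $w(x)$. Hence \eqref{eq:node} shows that, for every $\mathcal Y\subseteq\{0,1\}^m$,
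\begin{equation}\label{eq:small}
\max\bigl\{\PP(G,\ Y_1\in\mathcal Y),\ \PP(G,\ w(\ih)\in\mathcal Y)\bigr\}\le2\lambda|\mathcal Y|\,2^{-0.99m}.
\end{equation}

Call a word light if its weight is below $0.4m$, and heavy if its weight is at least $0.6m$. By Hoeffding's inequality, there are at most $2^me^{-0.02m}\le2^{0.972m}$ words of each kind. Call a word popular if it equals $w(x)$ for more than $n2^{-0.98m}$ elements $x$. There are at most $2^{0.98m}$ popular words. Let $R$ be the set of elements whose word is neither light nor popular. By \eqref{eq:small} and Lemma~\ref{lem:good},
\[
\PP(S,\ \ih\in R,\ Y_1\text{ is not heavy})\ge\gamma-\OO(1/\ell).
\]

Fix $x\in R$. For a uniform word $z$, the weight $|w(x)\vee z|$ has mean at least $0.7m$. By Hoeffding's inequality, $w(x)\vee z$ is heavy for all but at most $2^{0.972m}$ words $z$. The words of $R$ are not popular, so $w(x)\vee w(x')$ is heavy for all but at most $n2^{-0.008m}$ elements $x'\in R$. A union bound over pairs gives
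\[
\PP(|E\cap R|\ge2,\ Y_1\text{ is not heavy})\le\lambda^22^{-0.008m}.
\]
Since $p|R|\le\lambda$, we conclude that
\[
\gamma-\OO(1/\ell)\le\PP(|E\cap R|=1)=p|R|(1-p)^{|R|-1}\le e^p\gamma_1.
\]
For large $n$ and $\ell$, this contradicts $\gamma>\gamma_1$. This proves part (c) and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Discussion}\label{subsec:discussion}
The theorem has three consequences for the questions of \cite{NK2026}.
\begin{enumerate}[(a)]
\item Leading constant: for every $r\ge2$, the ratio $M_n^{(r)}(\lambda,\alpha)/\log_2n$ tends to $1-\alpha$. Within the range $e^{-\lambda}<\alpha<1$, the limit depends on neither $\lambda$ nor $r$. The construction that attains it is explicit and uses no disjunct family for several excellent elements.

\item Price of few rounds: a fully sequential procedure is an $r$-round procedure for some $r$, and the constants in \eqref{eq:main} do not depend on $r$. The fully sequential optimum is therefore $\gamma\log n+\OO(1)$. With $r=r(n)\ge2$ rounds, the optimum stays within a constant of this value if and only if $\ell_r$ is bounded. That is equivalent to $r\ge\log^*n-\OO(1)$.

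\item Randomization: the bound $\EE[T]\ge\PP(S)\log n-2\lambda$ in \eqref{eq:basic} does not require admissibility, so it can be averaged over a random seed. The leading constant is thus the same for randomized procedures. The lower-order lower bounds are claimed only for deterministic procedures, since a randomized procedure may skip the first round.
\end{enumerate}

\section{Numerical studies}\label{sec:numerical}
Table~\ref{tab:constants} evaluates the constants for two rounds. The earlier bounds on the coefficient of $\log_2n$ are those of \cite{NK2026}, converted to base $2$ and rounded. They are $\gamma/8$ and $(1-e^{-\lambda})C_L\ln2$, where $C_L$ is their constant for $L$-disjunct families. The last column bounds the limit points of $(M_n^{(2)}-\gamma\log n)/\log\log n$. In every row, $\gamma_1=1/e\approx0.368$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
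$\lambda$ & $\gamma$ & $g$ & earlier bounds & leading coefficient & second-order coefficient\\
\hline
1 & 0.30 & 1 & $[0.038,\ 7.0]$ & 0.30 & $0.70$\\
1 & 0.50 & 2 & $[0.063,\ 14.8]$ & 0.50 & $[0.505,\ 1.50]$\\
2 & 0.80 & 6 & $[0.100,\ 51.2]$ & 0.80 & $[0.202,\ 5.20]$\\
3 & 0.90 & 8 & $[0.113,\ 104.6]$ & 0.90 & $[0.101,\ 7.10]$\\
5 & 0.95 & 7 & $[0.119,\ 213.2]$ & 0.95 & $[0.0505,\ 6.05]$\\
\hline
\end{tabular}
\caption{Asymptotic coefficients of the optimal two-round cost.}
\label{tab:constants}
\end{table}

The first row lies below the threshold, so the cost is known there up to an additive constant. In the other rows, the leading coefficient is exact and the second-order coefficient is only bounded. All entries are asymptotic. We have not optimized $C$, $n_0$ or the factor $1.01$.

\section{Conclusion and future directions}\label{sec:conclusion}
For fixed $\lambda>0$, $e^{-\lambda}<\alpha<1$ and $r\ge2$, the optimal deterministic $r$-round search uses $(1-\alpha)\log n+\Theta(\ell_r)$ tests in expectation. When $\gamma<\gamma_1$, a constant-weight first round followed by binary addressing is optimal up to an additive constant. Two questions remain open.
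\begin{enumerate}[(i)]
\item The second-order coefficient for $\gamma\ge\gamma_1$: Theorem~\ref{thm:main} bounds the ratio $(M_n^{(r)}-\gamma\log n)/\ell_r$, but does not show that it converges. The argument of Section~\ref{subsec:threshold} suggests that, above the threshold, one must understand first rounds that locate an excellent element despite interference from others.

\item The boundary $\alpha=e^{-\lambda}$: here the search may fail on $\{K\ge1\}$ with probability only $\OO(1/n)$. Our construction needs a fixed gap between $\gamma$ and $1-e^{-\lambda}$, so it does not cover this case.
\end{enumerate}

\end{document}
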